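# Multiple Testing with Unknown Interconnected Communities: The Exact Price of Learning the Dependence Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Omics outcomes often fall into correlated communities, and the effect of an exposure is easier to see once the variation shared within a community is removed. The communities, however, must be learned from the same participants. We determine what this costs. Consider a Gaussian regression with $R$ outcomes and $\nu$ residual degrees of freedom, in which about $s$ randomly placed outcomes respond to the exposure. Suppose that all but $K$ outcomes differ from one of $G$ latent community factors by an error of variance at most $\sigma^2$. Under mild growth conditions, the minimax boundary for the squared normalized effect size is
$$\sigma^2\,G^{2/\nu}\max\Big\{2\log(R/s),\ \nu\big[(K/s)^{2/\nu}-1\big]\Big\}.$$
Above it, the false discovery and false negative rates can both be made to vanish. Below it, no procedure does better in the worst case than rejecting nothing. Unknown communities therefore multiply the noise variance by exactly $G^{2/\nu}$. The boundary is attained by an exhaustive-search procedure that does not know $\sigma$, $G$, $K$ or $s$. The procedure needs no separation between communities and no independence of the errors, and it allows exponentially more communities than participants. The matching lower bound already holds for uniform-block covariance matrices with singletons.

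## 1 Introduction

High-throughput studies record thousands of molecular features on each participant and ask which of them respond to an exposure. The features are strongly dependent. After a suitable reordering, their correlation matrix often shows communities of co-varying features, correlations between the communities, and a number of singletons.

Yang, Chen, Lee, Wang and Chen (2024) built this *interconnected community structure* into a multivariate regression model, the MAUD. They detect the communities from the residuals and then treat them as known. They also show that generalized and ordinary least squares coincide in their model, so each estimated effect retains the full marginal variance of its feature. When effects are sparse, much more is possible. An oracle that observes the community factors can subtract them and face only the within-community variance $\sigma^2$. We ask how much of this gain survives when the communities are unknown.

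Earlier work approaches this question from three sides. The first treats the dependence as known. Under independence, the boundary for finding $s$ effects among $R$ is $2\sigma^2\log(R/s)$ (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). Kotekal and Gao (2021, 2023) give minimax rates for detection and estimation under equicorrelation and under known groups. Ghosh and Chakrabarti (2026) obtain sharp Bayes risks for a known one-factor covariance. The second line estimates latent factors and adjusts for them (Leek and Storey, 2008; Fan and Han, 2017; Wang et al., 2017), which requires fewer factors than participants. The third studies recovery of the communities themselves, under separation conditions (Bunea et al., 2020) or for random centers (Romanov, Bendory and Ordentlich, 2022). To our knowledge, no sharp testing boundary is available when the communities are unknown, numerous and possibly unrecoverable.

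This paper makes three contributions. First, we find that boundary with its exact constant. Second, we attain it over a class defined only by a covering condition. The guarantee therefore survives misspecification of the block model and yields a bound for an arbitrary covariance matrix. Third, we show that nothing better is possible even when the block model is exactly true.

The factor $G^{2/\nu}$ has a geometric explanation. View each feature as a point in $\mathbb R^d$, with $d=\nu+1$. Most null features lie in $G$ balls of radius about $\sigma\sqrt d$. Their total volume is that of one ball of radius $\sigma G^{1/d}\sqrt d$. An effect moves a point in a direction that is uniformly random relative to these balls. We show that, however the balls are arranged, testing is no harder than it is for the single ball. Related exponential factors occur, with unmatched constants, in ultra-high-dimensional regression (Verzelen, 2012). The quantity $G^{2/d}$ also marks the channel-capacity threshold for learning random centers (Romanov et al., 2022).

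Section 2 presents the model, the procedure and the main theorems. Section 3 gives their consequences, and Section 4 discusses limitations. The proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 A multivariate regression model with sparse effects

We observe independent vectors
$$\mathbf y_i\sim N(\mathfrak B\mathbf x_i,\Sigma),\qquad i=1,\dots,n,$$
where $\mathfrak B\in\mathbb R^{R\times p}$ and $\Sigma$ are unknown and the design has rank $p$. Put $\nu=n-p$. Let $\beta_r$ be the coefficient of the first covariate, the exposure, for feature $r$. Its normalized version is
$$\mu_r=\beta_r\Big/\Big[\Big(\sum_i\mathbf x_i\mathbf x_i^\top\Big)^{-1}\Big]_{11}^{1/2}.$$
The least-squares estimator of $(\mu_1,\dots,\mu_R)$ has covariance $\Sigma$.

We use the customary model of rare effects at random positions. Let $s$ be an integer, and let $m_1,\dots,m_R$ be arbitrary fixed numbers with $|m_r|\ge\mu>0$. Each feature belongs to a set $\mathcal S$ with probability $s/R$, independently of the other features and of the errors. We set $\mu_r=m_r1\{r\in\mathcal S\}$. The remaining regression coefficients are arbitrary.

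A procedure is a possibly randomized set of discoveries $\widehat{\mathcal S}$. Its risk is the sum of its false discovery and false negative rates:
$$\mathcal R(\widehat{\mathcal S})=\mathbb E\frac{|\widehat{\mathcal S}\setminus\mathcal S|}{|\widehat{\mathcal S}|\vee1}+\mathbb E\frac{|\mathcal S\setminus\widehat{\mathcal S}|}{|\mathcal S|\vee1}.$$
When $s\to\infty$, rejecting nothing has risk $1-o(1)$.

### 2.2 Modeling dependence by unknown communities

**Definition 1 (community class).** We write $\Sigma\in\mathcal C(\sigma,G,K)$ if there is a centered Gaussian vector $(X_1,\dots,X_R,F_1,\dots,F_G)$ with $\operatorname{cov}(X)=\Sigma$ such that
$$\min_{g\le G}\operatorname{var}(X_r-F_g)\le\sigma^2$$
for all but at most $K$ features $r$.

The factors $F_g$ may have any variances and any interconnections. The differences $X_r-F_g$ may be correlated with each other and with the factors. The $K$ exceptional features are unrestricted.

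A *uniform-block* matrix has diagonal blocks $a_{gg}\mathbf I+b_{gg}\mathbf J$ and constant off-diagonal blocks, where $\mathbf J$ is a matrix of ones. It satisfies Definition 1 with $\sigma^2=\max_ga_{gg}$, by taking $F_g$ to be the community average. Singletons can be counted in $K$. Those with variance at most $\sigma^2$ can instead form one more community with $F_g=0$.

For the lower bound we use a much smaller class, $\mathcal U(\sigma,G,K)\subset\mathcal C(\sigma,G,K)$. Up to reordering, its members are block diagonal. They have at most $G$ blocks $\sigma^2\mathbf I+b_{gg}\mathbf J$ of size at least two, with $b_{gg}\ge0$, and at most $K$ singletons of arbitrary variance.

Write $L=\log R$ and $\lambda=\log(R/s)$. All parameters may vary as $R\to\infty$, subject to three conditions.

**Condition 1.** $s\to\infty$ and $\lambda/\log L\to\infty$.

**Condition 2.** $\lambda+\log G\le C_0\nu$ for some constant $C_0$.

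**Condition 3.** $1\le G\le K\le R/L^{10}$.

The inequality $G\le K$ reflects the fact that Definition 1 allows communities with one member, which behave like singletons. We have not optimized the powers of $L$. Define
$$\Psi(G,K)=G^{2/\nu}\max\big\{2\lambda,\ \nu[(K/s)^{2/\nu}-1]\big\}.$$

### 2.3 Constructing a test from community centers

Fix $\varepsilon\in(0,1)$, and put $\eta=\varepsilon/20$, $\delta=L^{-6}$ and $J=\lceil L^3\rceil$.

***Reduction of the data.*** An orthogonal change of basis in $\mathbb R^n$ gives one row distributed as $N((\mu_r)_r,\Sigma)$ and $\nu$ independent residual rows distributed as $N(0,\Sigma)$. Keep the first
$$d=\min\{\nu+1,\lfloor L^2\rfloor\}$$
of these rows, and change units so that $\mu=L^2$. Multiply the resulting $d\times R$ matrix on the left by a uniformly random orthogonal matrix. Then add independent $N(0,1)$ noise to every entry. The columns are now
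$$z_r=w_r+\mu_r\theta,\qquad w_r=\xi_r+\zeta_r.\tag{1}$$
Here $\theta$ is known and uniform on the unit sphere, the matrix $(\xi_1,\dots,\xi_R)$ has independent $N(0,\Sigma)$ rows, and $\zeta_r\sim N(0,I_d)$. By rotation invariance, $\theta$, $(\xi_r)$, $(\zeta_r)$ and $\mathcal S$ are independent. This is the principle behind rotation tests (Langsrud, 2005).

***Templates.*** A *template* consists of trial values $1\le s<R$ and $1\le G\le K\le R/L^{10}$, together with centers $c_1,\dots,c_G\in\mathbb Z^d$. Given a template, set
$$t_1=\frac2d\log\frac Rs,\qquad t_2=\frac2d\log\Big(\frac Ks\vee1\Big),\qquad b=\frac{\mu^2}d.$$
Define $v$ and $\tau$ by
$$b=(1+\eta)\,v\max\{t_1,e^{t_2}-1\},\qquad v=\tau G^{2/d}.\tag{2}$$
The number $\tau$ plays the role of $\sigma^2$. Put $\rho(z)=\min_g|z-c_g|^2/(d\tau)$. Let $I(a)=a-1-\log a$ for $a\ge1$, and $I(a)=0$ for $a<1$. A feature located at $z$ is tested at level
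$$\alpha(z)=L^{-8}\min\Big\{1,\ \frac sK,\ \frac sR\,e^{dI(\rho(z))/2}\Big\}.\tag{3}$$
Null features are rarely far from all centers, so distant points can be given larger levels. Only the sum of the levels over features matters, as with the compound $p$-values that Ignatiadis and Roquain (2026) use for independent features.

***The rejection region.*** Let $D$ be a set of pairs $(z,\theta)$. Given $\theta$, call a point $w$ *blind* if $(w+m\theta,\theta)\notin D$ for some $|m|\ge\mu$. A feature whose error $w_r$ is not blind is rejected whenever it carries an effect. Write
$$M_D(w)=\mathbb P_\theta(w\text{ is blind}).$$
For a finite mixture $q$ of densities $N(\cdot,I_d)$, define
$$q_\theta(z)=\int_{\mathbb R}\frac{q(z-m\theta)}{\pi(1+m^2)}\,dm,\qquad\bar q=\mathbb E_\theta\,q_\theta,\qquad D(q)=\{(z,\theta):\alpha(z)q_\theta(z)\ge J\bar q(z)\}.$$

We combine several such regions, because we do not know how the features are distributed near the centers. Let $\mathcal F_1$ be a smallest $\delta$-net contained in $\{\rho\le(1-\eta)^2\}$, and let $\zeta\sim N(0,I_d)$. For $j=1,\dots,J$, as long as $\mathcal F_j$ is nonempty, let $q_j$ be the average of the densities $N(w,I_d)$ over $w\in\mathcal F_j$, and put
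$$\mathcal F_{j+1}=\{w\in\mathcal F_j:\mathbb E\,M_{D(q_j)}(w+\zeta)>8\delta\}.$$
The rejection region of the template is the closed set $D=\bigcup_jD(q_j)$.

**Proposition 1 (level and power for arbitrary centers).**

(a) *For every template and every $z$, $\mathbb P_\theta\{(z,\theta)\in D\}\le\alpha(z)$.*

(b) *Suppose the trial values satisfy Conditions 1–3. For all large $R$, all choices of centers, and every $w$ with $\rho(w)\le(1-\eta)^2$,*
$$\mathbb E\,M_D(w+\zeta)\le9\delta.$$

### 2.4 Conducting inference without the centers

Part (a) controls false discoveries only if the template is independent of $\theta$. A template fitted to null features has this property, but we do not know which features are null. We therefore try every plausible null set within a small training sample. For a template, define the loss
$$\Lambda(z)=\alpha(z)/s+M_D(z)/R,$$
where $s$ is its trial value. The procedure has four steps.

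1. Put each feature in a training set $T$ independently with probability $L^{-2}$.
2. Consider each pair $(s',N)$ with $1\le s'<R$, $N\subset T$ and $|T\setminus N|\le s'L^{-3/2}$. A template with trial value $s'$ is *feasible* if each center is within distance $L^5$ of some $z_r$ with $r\in N$, and $\sum_{r\in N}\Lambda(z_r)\le L^{-4}$. Assign to the pair the first feasible template in a fixed enumeration. Discard the pair if there is none.
3. With $D$ the region of that template, put $\widehat{\mathcal S}(s',N)=\{r\notin T:(z_r,\theta)\in D\}$. Call the pair *admissible* if at most $2R/L$ of the points $z_r$, $r\notin T$, are blind.
4. Choose an admissible pair that minimizes $\max\{s',|\widehat{\mathcal S}(s',N)|\}$, and report its set $\widehat{\mathcal S}$. Report nothing if no pair is admissible.

The only inputs besides the data are $\mu$ and $\varepsilon$. In both theorems, the suprema also run over the effects $|m_r|\ge\mu$ and the remaining regression coefficients.

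**Theorem 1 (attainment of the boundary).** *Under Conditions 1–3, if $\mu^2\ge(1+\varepsilon)\sigma^2\Psi(G,K)$, then the procedure above satisfies*
$$\sup_{\Sigma\in\mathcal C(\sigma,G,K)}\mathcal R(\widehat{\mathcal S})\to0.$$

**Theorem 2 (sharpness of the boundary).** *Under Conditions 1–3, if $\mu^2\le(1-\varepsilon)\sigma^2\Psi(G,K)$, then*
$$\inf_{\widehat{\mathcal S}}\ \sup_{\Sigma\in\mathcal U(\sigma,G,K)}\mathcal R(\widehat{\mathcal S})\to1.$$
*The infimum includes procedures that know $\sigma,G,K,s$ and $\mu$. If $K\le s$, the conclusion holds for matrices without singletons.*

In particular, below the boundary, a procedure with false discovery rate at most $0.05$ has worst-case power at most $0.05+o(1)$.

## 3 Implications for the Analysis of Correlated Outcomes

***The number of participants needed.*** Taking $K=G$ in both theorems gives the following.

**Corollary 1 (uniform-block dependence).** *Suppose $G\le s$ and Conditions 1–3 hold with $K=G$. Over uniform-block covariance matrices with at most $G$ unknown communities and $a_{gg}\le\sigma^2$, the minimax boundary for $\mu^2$ is*
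$$2\sigma^2G^{2/\nu}\log(R/s).$$
*It is asymptotic to the boundary of the oracle that observes the factors if and only if $\log G=o(\nu)$.*

The formula asks for about $21\log G$ residual degrees of freedom to keep the variance inflation below 10%. By comparison, Yang et al. (2024) assume known communities and $n>G(G+1)/2$ in order to estimate all the dependence parameters. Those parameters need not be estimated to find the effects.

***The role of singletons.*** The term $\nu[(K/s)^{2/\nu}-1]$ is, to first order, the squared critical value of Student's test at a small level $s/K$. It matters only when it exceeds $2\lambda$. Singletons thus cost nothing if $K\le s$ or if $\lambda=o(\nu)$.

***Arbitrary dependence.*** For any covariance matrix, let $\sigma_{G,K}(\Sigma)$ be the smallest $\sigma$ with $\Sigma\in\mathcal C(\sigma,G,K)$. The procedure does not depend on $(\sigma,G,K)$, so Theorem 1 applies with the best choice of them.

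**Corollary 2 (every covariance matrix).** *Under Condition 1, for any sequence of covariance matrices, $\mathcal R(\widehat{\mathcal S})\to0$ whenever*
$$\mu^2\ge(1+\varepsilon)\min_{G,K}\sigma_{G,K}^2(\Sigma)\,\Psi(G,K),$$
*where the minimum is over pairs satisfying Conditions 2 and 3.*

Finer communities reduce $\sigma_{G,K}$ and increase $G^{2/\nu}$. The procedure balances the two automatically.

***Communities that do not help.*** The proof of Theorem 2 also shows that substantial correlation can be useless.

**Corollary 3 (too many communities).** *Assign features of unit variance independently and uniformly to $G$ independent communities, with a fixed within-community correlation $\varrho\in(0,1)$. Suppose Condition 1 holds, $\lambda=o(\nu)$, and $\liminf(1-\varrho)G^{2/\nu}>1$. If all $m_r=\mu$ and $\mu^2\le2(1-\varepsilon)\lambda$, then every procedure has risk at least $1-o(1)$, averaged over the assignment.*

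The boundary $2\lambda$ is the one attained by thresholding the least-squares estimates and ignoring the dependence.

## 4 Discussion

We have determined how much of the benefit of community dependence remains when the communities must be learned. In the worst case, the within-community variance is multiplied by $G^{2/\nu}$. The factor variances and the interconnections do not enter the boundary, and block-diagonal matrices are already least favorable.

The results describe what is statistically possible. Our procedure takes exponential time and is not proposed for routine use. We do not know whether a polynomial-time method attains the boundary. The theory is first-order and asymptotic, and it assumes Gaussian errors and a specified smallest effect $\mu$. It also assumes randomly placed effects. Some restriction on their placement is necessary, because a common effect on a whole community can be confused with a community factor of large variance.

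# Supplementary Material

Throughout, $R$ is large. The letters $C$ and $c$ denote positive constants that do not depend on $R$. In Appendices A and B they depend only on $C_0$ and $\varepsilon$.

## A PROPERTIES OF THE TEST

Write $\mathbb B(u)=\{z\in\mathbb R^d:|z|^2\le du\}$. For a measurable set $H$, let $V(H)$ be the number $u$ with $\operatorname{vol}\mathbb B(u)=\operatorname{vol}H$. Multiplying a volume by $x$ multiplies $V$ by $x^{2/d}$.

We use Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7). For sets $A,B,H$ of finite volume, it states that $\iint1_A(w)1_B(z-w)1_H(z)\,dw\,dz$ does not decrease when each set is replaced by the centered ball of the same volume. Its use to obtain a robust Brunn–Minkowski inequality, as in the next lemma, goes back to Szarek and Voiculescu (1996).

**Lemma A.1.** *Let $u,b>0$ and $0<\gamma<1$, and let $U$ be uniform on $\mathbb B(b)$. If $V(A)\le u$ and $V(H)\le u+(1-\gamma)b$, then*
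$$\int_A\mathbb P(w+U\in H)\,dw\le3\operatorname{vol}\mathbb B(u)\,\exp\{-\gamma^2d\min(1,b/u)/72\}.$$

*Proof.* Let $W$ be uniform on $\mathbb B(u)$ and independent of $U$. By Riesz's inequality, the integral is at most
$$\operatorname{vol}\mathbb B(u)\ \mathbb P\{|W+U|^2\le d(u+(1-\gamma)b)\}.$$
This event requires at least one of
$$|W|^2\le d(u-\gamma b/3),\qquad|U|^2\le d(1-\gamma/3)b,\qquad2\langle W,U\rangle\le-\gamma db/3.$$
By volume ratios, the first two have probabilities at most $e^{-\gamma db/(6u)}$ and $e^{-\gamma d/6}$. The third forces the cosine of the angle between $W$ and $U$ to be at most $-x$, where $x=(\gamma/6)\sqrt{b/u}$. Such a spherical cap has probability at most $e^{-dx^2/2}$ (Ball, 1997, Lemma 2.2). ∎

Now fix a template whose trial values satisfy Conditions 1–3. These conditions and (2) give
$$d\ge c\lambda,\qquad t_2\le t_1\le C,\qquad vt_1\le b,\qquad cL^3\le\tau\le v\le L^4.\tag{4}$$
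The set $\{\rho\le a\}$ is a union of $G$ balls, so
$$V(\{\rho\le a\})\le va.\tag{5}$$

Moreover, $\log\alpha$ is $1$-Lipschitz. Indeed, $\alpha$ is a nondecreasing function of $\rho$, and it is constant once $I(\rho)\ge t_1$. In the remaining range $\rho\le C$. There, the derivative of $dI(\rho)/2$ with respect to the distance to the centers is at most $\sqrt{d\rho/\tau}\le CL^{-1/2}$.

**Lemma A.2.** *For every finite mixture $q$ of densities $N(\cdot,I_d)$,*
$$\int_{\{\rho\le1\}}M_{D(q)}(w)\,q(w)\,dw\le3\delta.$$

*Proof.* **Step 1: from lines to balls.** Every mixture $\psi$ of densities $N(\cdot,I_d)$ satisfies
$$\psi(z+x\theta)+\psi(z-x\theta)\ge2e^{-x^2/2}\psi(z)\ge\psi(z),\qquad0\le x\le1.\tag{6}$$
This applies to both $q$ and $\bar q$. Restricting the integral that defines $q_\theta$ to $[m-1,m+1]$ gives
$$q_\theta(w+m\theta)\ge q(w)/(4m^2),\qquad|m|\ge\mu.$$
Put $Q=\bar q/\alpha$. If $(w+m\theta,\theta)\notin D(q)$, then $Q(w+m\theta)\ge q(w)/(4Jm^2)$.

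By (6) and the Lipschitz property, for each $x\in[0,1]$ at least one of $Q(z\pm x\theta)$ is at least $Q(z)/(2e)$. Let $k=\lfloor|m|\rfloor$. It follows that
$$Q(w+x\operatorname{sign}(m)\theta)\ge q(w)/(30Jk^2)$$
on a set of $x\in[k-1,k+2]$ of Lebesgue measure at least one.

Let $U_k$ be uniform on $\mathbb B(b_k)$, where $b_k=(k+2)^2/d\ge b$. Since $k\ge\lfloor L^2\rfloor\ge d$, the density of $|U_k|$ is at least $c/k$ on $[k-1,k+2]$. Summing over $k$ and both signs of $m$ gives
$$M_{D(q)}(w)\le C\sum_{k\ge\lfloor\mu\rfloor}k\,\mathbb P\Big\{Q(w+U_k)\ge\frac{q(w)}{30Jk^2}\Big\}.\tag{7}$$

**Step 2: slicing by density.** By (5), the points of $\{\rho\le1\}$ where $q\le\delta/\operatorname{vol}\mathbb B(v)$ have total $q$-mass at most $\delta$. Every other point lies in a slice
$$A_j=\{e^{-j}<q\le e^{1-j}\},\qquad j\ge1,\quad e^j\le e\operatorname{vol}\mathbb B(v)/\delta.$$
There are at most $L^3$ such slices, because $\operatorname{vol}\mathbb B(v)\le(2\pi ev)^{d/2}$.

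Fix a slice and define $u$ by $\operatorname{vol}\mathbb B(u)=e^j$. Then
$$V(A_j)\le u\le(e/\delta)^{2/d}v=(1+o(1))v.$$
For $w\in A_j$, the event in (7) implies $w+U_k\in H$, where $H=\{Q\ge e^{-j}/(30Jk^2)\}$.

**Step 3: the volume of $H$.** Put $a=u/v+t_1$. By (5),
$$V(H\cap\{\rho\le a\})\le u+vt_1.$$
On $H\cap\{\rho>a\}$ we have $\bar q\ge\alpha_ae^{-j}/(30Jk^2)$, where $\alpha_a$ is the value of (3) at $\rho=a$. Since $\bar q$ integrates to one,
$$\operatorname{vol}(H\cap\{\rho>a\})\le30Jk^2L^8\,\operatorname{vol}\mathbb B\big(u\max\{e^{t_2},e^{t_1-I(a)}\}\big).$$

The function $x\mapsto\log x-x+I(x)$ is nondecreasing, and $I\ge0$. Comparing its values at $u/v$ and $a$ yields
$$ue^{t_1-I(a)}\le va=u+vt_1.$$
Also $ue^{t_2}\le u+(1+o(1))v(e^{t_2}-1)$. Adding the two volumes and using (2), we obtain, uniformly in $j$ and $k$,
$$V(H)\le(L^{12}k^2)^{2/d}\Big\{u+\frac{1+o(1)}{1+\eta}\,b\Big\}.\tag{8}$$

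**Step 4: summation.** Suppose first that $k\le L^5$. Since $\log L=o(\lambda)$, the first factor in (8) is $1+o(t_1)$. By (4), $t_1(u+b)\le Cb$. Hence $V(H)\le u+(1-\eta/2)b_k$.

We also have $d\min(1,b_k/u)\ge c\lambda$. Lemma A.1 and the bound $q\le e^{1-j}$ on $A_j$ give
$$\int_{A_j}\mathbb P(w+U_k\in H)\,q(w)\,dw\le3e\cdot e^{-c\lambda}.$$
These terms contribute at most $CL^{13}e^{-c\lambda}\le\delta$ to the integral of (7).

Now suppose $k>L^5$. Since $d(u+b)\le CL^6\le k^{4/3}$, inequality (8) gives, for every $w$,
$$\mathbb P(w+U_k\in H)\le\{V(H)/b_k\}^{d/2}\le L^{12}k^{2-d/3}\le k^{5-d/3}.$$
These terms contribute at most $C\sum_{k>L^5}k^{6-d/3}\le\delta$, because $d\to\infty$. Adding the mass discarded in Step 2 proves the lemma. ∎

*Proof of Proposition 1.* By Markov's inequality, each $D(q_j)$ has probability at most $\alpha(z)/J$ at a fixed $z$. This proves (a).

For (b), the points of $\mathcal F_j$ satisfy $\rho\le(1-\eta)^2$. The $q_j$-mass of $\{\rho>1\}$ is therefore at most $\mathbb P(|\zeta|>\eta\sqrt{d\tau})\le\delta$. By Lemma A.2, the average of $\mathbb E\,M_{D(q_j)}(w+\zeta)$ over $w\in\mathcal F_j$ is at most $4\delta$. Hence $|\mathcal F_{j+1}|\le|\mathcal F_j|/2$.

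The standard bound for nets gives $|\mathcal F_1|\le G(3\sqrt{d\tau}/\delta)^d<2^J$. Every point of $\mathcal F_1$ is thus removed within $J$ rounds, and so satisfies $\mathbb E\,M_D(w+\zeta)\le8\delta$. Moving $w$ by at most $\delta$ changes the law of $w+\zeta$ by at most $\delta$ in total variation. ∎

## B PROOF OF THEOREM 1

Here $s,G,K$ are the true values, and we work in the units of (1). All bounds are uniform over the class and the effects. Put
$$\Psi_d=dG^{2/d}\max\{t_1,e^{t_2}-1\}.$$
Then $\Psi_d/\Psi(G,K)\to1$. When $d=\nu+1$, this follows from Condition 2. When $d=\lfloor L^2\rfloor$, both quantities are $(1+o(1))2\lambda$.

By (2), $\sigma^2/\tau\le(1+\eta+o(1))/(1+\varepsilon)$. Since $\eta=\varepsilon/20$ and $\tau\to\infty$,
$$\sigma^2\le(1-4\eta)^2\tau,\qquad\sigma^2+1\le(1-3\eta)^2\tau.\tag{9}$$

Let $N_*=T\setminus\mathcal S$. It contains each feature independently with probability $p_*\ge L^{-2}/2$, and $z_r=w_r$ for $r\in N_*$. Every template, with its own trial value of $K$, satisfies
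$$0\le\Lambda\le L^{-8}/K+1/R\le2L^{-8}/K.\tag{10}$$

**Step 1: the pair $(s,N_*)$ has a feasible template.** Markov's inequality gives $|T\cap\mathcal S|\le sL^{-3/2}$ with probability tending to one. The pair is then among those considered.

Adjoin the factors of Definition 1 to each row of $(\xi_r)$, obtaining vectors $f_1,\dots,f_G\in\mathbb R^d$. Assign each nonexceptional feature to a community $g(r)$ that attains the minimum in Definition 1. Then $\xi_r-f_{g(r)}$ is a centered spherical Gaussian vector with coordinate variance at most $\sigma^2$.

Call a community *seen* if it has a member in $N_*$. With probability tending to one, some community is seen, and we work on this event. For a seen community, let $c_g$ be a lattice point nearest to $f_g$, so that $|c_g-f_g|\le\sqrt d/2$. For the other communities, repeat one of these centers. With the true $s,G,K$, this defines a template that depends only on $(f_g)$ and $N_*$.

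By (4), (9) and Gaussian tails, with probability tending to one every nonexceptional feature has $|w_r-f_{g(r)}|\le L^5/2$. The centers then meet the distance requirement for feasibility.

A community of size $x$ contributes $x(1-p_*)^x\le1/p_*$ unseen features in expectation. The expected number of features that are exceptional or lie in unseen communities is therefore at most $K+G/p_*\le3L^2K$. By (10), they contribute at most $6L^{-6}$ to $\mathbb E\sum_r\Lambda(w_r)$.

Now condition on $N_*$, and let $r$ lie in a seen community. By (9), $\rho(w_r)\le\max(1,Y/d)$ for a variable $Y\sim\chi_d^2$. Chernoff's bound states that $\mathbb P\{e^{dI(Y/d)/2}>x\}\le1/x$ for $x\ge1$. Integrating this tail gives
$$\mathbb E\,\alpha(w_r)\le L^{-8}(s/R)(1+\lambda)\le2L^{-7}s/R.$$
By (9) again,
$$\mathbb P\{\rho(\xi_r)>(1-\eta)^2\}\le\mathbb P\{\chi_d^2>(1+\eta)^2d\}\le e^{-\eta^2d/2}\le\delta.$$
The vector $\zeta_r$ is independent of $\xi_r$ and the template. Proposition 1(b) therefore gives $\mathbb E\,M_D(w_r)\le10\delta$.

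Altogether, $\mathbb E\sum_{r=1}^R\Lambda(w_r)\le17L^{-6}$. By Markov's inequality, the template is feasible with probability tending to one.

**Step 2: the template assigned to $(s,N_*)$ has small total loss.** Condition on all the $w_r$. Fix trial values $(s,G',K')$. The number of templates with each center within $L^5$ of some $w_r$ is at most
$$\{R(2L^5+1)^d\}^{G'}\le e^{G'L^3}.$$

Suppose one of these has $\sum_{r=1}^R\Lambda(w_r)>4L^{-2}$. Then $\sum_{r\in N_*}\Lambda(w_r)$ is a sum of independent terms, bounded as in (10), with mean at least $2L^{-4}$. By the multiplicative Chernoff bound, it is at most $L^{-4}$ with probability at most $e^{-K'L^4/8}$.

The sum of $e^{G'L^3-K'L^4/8}$ over $1\le G'\le K'\le R$ tends to zero. With probability tending to one, the template assigned to $(s,N_*)$ therefore satisfies
$$\sum_{r=1}^R\alpha(w_r)\le4s/L^2,\qquad\sum_{r=1}^RM_D(w_r)\le4R/L^2.\tag{11}$$

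**Step 3: the reported set is small.** The template in Step 2 is a function of $(w_r)$ and $N_*$, and these are independent of $\theta$. Apply Markov's inequality over $\theta$, using (11) and Proposition 1(a). With probability tending to one, its region rejects at most $s/L$ null features, and at most $R/L$ of the $w_r$ are blind.

Also $|\mathcal S|=(1+o_P(1))s$, and $s=o(R/L)$ by Condition 1. Since $z_r=w_r$ outside $\mathcal S$, the pair $(s,N_*)$ is admissible, and $|\widehat{\mathcal S}(s,N_*)|\le|\mathcal S|+s/L$. With probability tending to one, the selected pair thus satisfies
$$s'\le2s,\qquad|\widehat{\mathcal S}|\le(1+o_P(1))s.\tag{12}$$

**Step 4: the reported set contains almost all effects.** Condition on $\theta$, $(w_r)$, $T$ and $\mathcal S\cap T$. This fixes the rejection region of every pair. The features outside $T$ still belong to $\mathcal S$ independently with probability $s/R$.

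The number of pairs with $s'\le2s$ is at most
$$2s(R+1)^{2sL^{-3/2}}=e^{o(s)}.$$
For each such pair, let $B$ be the set of $r\notin T$ for which $w_r$ is blind. If the pair is admissible and $|\mathcal S|\le R/L$, then $|B|\le3R/L$. For a fixed set $B$ of at most this size and any fixed $\gamma>0$, the binomial tail bound gives
$$\mathbb P(|\mathcal S\cap B|\ge\gamma s)\le\{3e/(\gamma L)\}^{\gamma s}\le e^{-s}.$$
A union bound over the pairs shows that $|\mathcal S\cap B|=o_P(s)$ for the selected pair.

Every feature in $\mathcal S\setminus(T\cup B)$ is rejected, so $|\mathcal S\setminus\widehat{\mathcal S}|=o_P(s)$. By (12),
$$|\widehat{\mathcal S}\setminus\mathcal S|=|\widehat{\mathcal S}|-|\mathcal S|+|\mathcal S\setminus\widehat{\mathcal S}|=o_P(s).$$
Both error proportions are bounded and tend to zero in probability, so the risk tends to zero. ∎

## C PROOF OF THEOREM 2

We need the soft covering lemma of Wyner (1975). We include the standard truncation proof, as presented for example by Cuff (2013).

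**Lemma C.1.** *Fix $u>1$, let $d\to\infty$, and suppose $\liminf G_1^{2/d}>u$. Let $f_1,\dots,f_{G_1}$ be independent $N(0,(u-1)I_d)$ vectors, and put $P=G_1^{-1}\sum_gN(f_g,I_d)$. Then, for large $d$,*
$$\mathbb E\,\mathrm{TV}\{P,N(0,uI_d)\}\le e^{-cd}.$$

*Proof.* Let $\varphi_u$ be the density of $N(0,uI_d)$. Choose $u_1$ with $u<u_1<\liminf G_1^{2/d}$. Split each $\varphi_1(z-f_g)$ according to whether it exceeds $u_1^{d/2}\varphi_u(z)$.

At each $z$, the lower part has variance at most $u_1^{d/2}\varphi_u(z)^2$. It therefore contributes at most $(u_1^{d/2}/G_1)^{1/2}$ to the expected $L^1$ distance. The upper part contributes at most
$$2\,\mathbb P\{|Z|^2/u-|Z-f_1|^2>d\log(u_1/u)\},$$
where $Z\sim N(f_1,I_d)$ given $f_1$. Both quadratic terms are $\chi_d^2$, so this probability is exponentially small. ∎

*Proof of Theorem 2.* Rejecting nothing has risk at most one, so it suffices to prove the lower bound. Take $\sigma=1$, and use all $d=\nu+1$ rows without rotation or added noise.

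For each fixed $R$, give the other regression coefficients a normal prior whose variance tends to infinity. The laws of the remaining $p-1$ rows, for the finitely many values of $(\Sigma,\mathcal S)$ used below, then merge in total variation. These rows can be ignored.

In this appendix put $v=G^{2/d}$, and define $t_1,t_2$ as before. After halving $\varepsilon$, we may take all $m_r$ equal to the number $m\ge\mu$ given by
$$m^2/d=(1-\varepsilon)\,v\max\{t_1,e^{t_2}-1\}.$$
It suffices to argue along subsequences on which $v,t_1,t_2$ and $m^2/d$ converge. Call the limits $\bar v,\bar t_1,\bar t_2,\bar b$.

**Step 1: a random partition.** Each feature is independently a *decoy* with probability $\omega\to0$, to be chosen below. Otherwise it is assigned uniformly to one of the *main* communities, defined as follows.

- If $\bar v=1$, use one main community with a zero factor, and put $u=1$.
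- If $\bar v>1$, fix $u\in(1,\bar v)$ close to $\bar v$, with $u>(1-\varepsilon)\bar v$. Use $G_1=\lfloor G/2\rfloor$ main communities with independent factors of variance $u-1$.

Reveal all factor vectors to the procedure, but not the assignments. The features are then independent and identically distributed. Their null law is $P_0=(1-\omega)P+\omega P'$, where $P$ is the main mixture and $P'$ is the law of a decoy. Their non-null law $P_1$ is $P_0$ shifted by $m\mathbf e_1$.

Put $\Gamma=N(m\mathbf e_1,uI_d)$. Then $\mathbb E\,\mathrm{TV}(P_1,\Gamma)\to0$. This is immediate when $u=1$ and follows from Lemma C.1 otherwise.

**Step 2: reduction to one feature.** Fix $\gamma>0$, and let $H=\{dP_1/dP_0\ge\gamma R/s\}$. Then
$$P_0(H)\le s/(\gamma R).\tag{13}$$
A feature observed outside $H$ has posterior probability at most $2\gamma$ of being non-null.

Let $\mathcal H$ be the set of features observed in $H$. When $\mathcal S$ is nonempty, the sum of the two error proportions is at least
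$$1-\frac{|\widehat{\mathcal S}\cap\mathcal S|}{|\widehat{\mathcal S}|\vee|\mathcal S|}\ \ge\ 1-\frac{|(\widehat{\mathcal S}\cap\mathcal S)\setminus\mathcal H|}{|\widehat{\mathcal S}|\vee1}-\frac{|\mathcal S\cap\mathcal H|}{|\mathcal S|}.$$
The Bayes risk is therefore at least $1-2\gamma-\mathbb E\,\Gamma(H)-o(1)$. Since $\gamma$ is arbitrary, it remains to choose the decoys so that $\Gamma(H)\to0$ in probability.

**Step 3: choice of the decoys.** If $e^{\bar t_2}-1\le\bar t_1$, then
$$m^2=(1-\varepsilon+o(1))\,2\bar v\lambda.$$
When $\bar t_1=0$, this uses $t_2\le t_1$. Cases 1 and 2 treat this situation, which includes $K\le s$.

*Case 1: $e^{\bar t_2}-1\le\bar t_1$, and either $\bar v=1$ or $\bar t_1=0$.* Take $\omega=0$. The total variation distance from $P$ to $N(0,uI_d)$ is either zero or has mean at most $e^{-cd}=o(s/R)$. By (13), with probability tending to one, $N(0,uI_d)$ gives $H$ mass at most $2s/(\gamma R)$. The Neyman–Pearson lemma then gives
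$$\Gamma(H)\le\mathbb P\big\{N(0,1)\ge(1+o(1))\sqrt{2\lambda}-m/\sqrt u\big\}\to0.$$

In the other two cases, let $Z\sim\Gamma$ be independent of the factors. We have $|Z|^2/d\to u+\bar b$ in probability. The log density of $\Gamma$ at $Z$ is $-(d/2)\log(2\pi eu)+o_P(d)$. By (13), for every $x$,
$$\mathbb E\,\Gamma(H)\le\mathbb P\Big\{\log\frac{d\Gamma}{dP'}(Z)>x\Big\}+\frac{e^xs}{\gamma\omega R}.\tag{14}$$

*Case 2: $e^{\bar t_2}-1\le\bar t_1$, $\bar v>1$ and $\bar t_1>0$.* Take $\omega=1/L$. Assign the decoys uniformly to $G_1$ further communities, with independent factors of variance
$$h=(u+\bar b)(1-1/u).$$
We use Shannon's (1959) random covering argument to find a decoy factor near $Z$.

Let $z$ be any sequence with $|z|^2/d\to u+\bar b$. Under the tilted law $f\sim N((1-1/u)z,(h/u)I_d)$, we have, in probability,
$$|z-f|^2/d\to1+\bar b/u,\qquad|f|^2/d\to h.$$
The log likelihood ratio of this law to $N(0,hI_d)$ is consequently $(d/2)\log u+o_P(d)$. For any fixed $\gamma'>0$, a decoy factor thus satisfies $|z-f|^2\le d(1+\bar b/u+\gamma')$ with probability at least $u^{-d/2}e^{-o(d)}$.

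Since $G_1=\bar v^{d/2}e^{o(d)}$ and $u<\bar v$, some decoy factor satisfies this inequality with probability tending to one. Keeping only its component in $P'$ gives
$$\log\frac{d\Gamma}{dP'}(Z)\le\frac d2\Big\{\log\frac{\bar v}u+\frac{\bar b}u\Big\}+o_P(d).$$
As $u\uparrow\bar v$, the expression in braces tends to $(1-\varepsilon)\bar t_1$. Choose $u$ close enough to $\bar v$, and take $x=(1-\varepsilon/2)\lambda$ in (14). The first term tends to zero. The second equals $Le^{-\varepsilon\lambda/2}/\gamma$, which tends to zero by Condition 1.

*Case 3: $e^{\bar t_2}-1>\bar t_1$.* Here $\bar t_2>0$. Take $\omega=K/(2R)$, and make the decoys independent singletons with law $P'=N(0,(u+\bar b)I_d)$. Then
$$\log\frac{d\Gamma}{dP'}(Z)=\frac d2\log(1+\bar b/u)+o_P(d).$$
Since $u>(1-\varepsilon)\bar v$, we have $\log(1+\bar b/u)<\bar t_2$. Take $x=(1-c)\log(K/s)$ with $c$ small. The first term of (14) tends to zero, and the second is $(2/\gamma)(K/s)^{-c}\to0$.

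**Step 4: membership in the class.** In each case there are at most $G$ communities, each of expected size at least $R/(GL)\ge L^9$. With probability tending to one, all of them have at least two members. In Case 3, the number of singletons is binomial with mean $K/2\to\infty$, so it is at most $K$ with probability tending to one.

The random covariance matrix therefore belongs to $\mathcal U(1,G,K)$ with probability tending to one. Since the loss is bounded, the lower bound on the Bayes risk is also a lower bound on the minimax risk, up to $o(1)$. ∎

*Proof of Corollary 3.* Divide the data by $\sqrt{1-\varrho}$. Apply Step 2 and Case 1 with $G_1=G$, $u=1/(1-\varrho)$ and $m=\mu\sqrt u$. They use only Lemma C.1, Condition 1, $\lambda=o(d)$, and $m^2/u\le2(1-\varepsilon)\lambda$. ∎

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Annals of Statistics* 52. arXiv:2109.13601.

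Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electronic Journal of Statistics* 11.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics* 48.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Transactions on Information Theory* 59.

Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *Journal of the Royal Statistical Society, Series B* 79.

Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

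Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* 15.

Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. *Proceedings of the National Academy of Sciences* 105.

Lieb, E. H. and Loss, M. (2001). *Analysis*, 2nd edition. American Mathematical Society.

Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. *Conference on Learning Theory*. arXiv:2202.07707.

Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record* 7.

Szarek, S. J. and Voiculescu, D. (1996). Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. *Communications in Mathematical Physics* 178.

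Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics* 6.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics* 45.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

Yang, Y., Chen, C., Lee, H., Wang, M. and Chen, S. (2024). Modeling multivariate outcomes with dependence structures of interconnected modules: evaluating the effect of alcohol intake on plasma metabolomics. arXiv:2404.10884.
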